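\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hspace{\fill}$\blacksquare$\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\sc A short derivation of the equilibrium balking strategies for a clearing system in alternating environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We revisit the Markovian clearing system of Economou and Manou, in which the arrival and clearing rates are positive and are driven by a two-state environment. An arriving customer sees the queue length, but not the environment, and joins or balks under a linear reward-cost structure. We give a short, self-contained proof of their characterization of the equilibrium threshold and reverse-threshold strategies. Under any strategy, the expected benefit from joining is a fixed linear-fractional function of a product with one factor per queue length. The characterization follows once this function has been compared at two points. The same argument gives the equilibria in closed form. It also shows that, apart from a degenerate case of complete indifference, there are no other symmetric steady-state equilibria, up to decisions at queue lengths that never occur.

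\vspace{0.5cm}

\noindent\textbf{Keywords:} Queueing, Clearing system, Random environment, Balking, Nash equilibrium

\section{Introduction}

In a stochastic clearing system, customers accumulate until a server removes all of them at once, as a bus of ample capacity does at a station (see Stidham (1974)). The customers already present do not delay a newcomer. Their number may still matter to him, because it carries information about how soon the server will come.

The study of join-or-balk decisions goes back to Naor (1969) for observable queues and to Edelson and Hildebrand (1975) for unobservable ones; Hassin and Haviv (2003) survey the area. Kerner (2011) computed equilibria of the observable $M/G/1$ queue by treating arbitrary joining probabilities one queue length at a time. Manou, Economou and Karaesmen (2014) studied a station visited according to a renewal process. The queue length as a signal of an unknown service rate appears in Debo and Veeraraghavan (2014). For an $M/M/1$ queue in a two-state environment, Avrachenkov and Yechiali (2026) obtain the threshold form of an equilibrium under a likelihood-ratio hypothesis on its stationary distribution.

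Economou and Manou (2013), cited below as EM with the numbering of the arXiv version, considered a clearing system in a two-state environment. Their main result, Theorems 5.1--5.3, concerns the almost observable case, where only the queue length is seen. It lists the equilibria of threshold or reverse-threshold type, according to the sign of $(\mu_1-\mu_2)(\rho_1-\rho_2)$. Here $\mu_e$ is the clearing rate in environmental state $e$, and $\rho_e$ is the ratio of the arrival rate to the clearing rate. Their proof obtains the stationary distribution by generating functions and partial fractions, separately for three families of strategies, and then derives a benefit formula for each family. It continues with two monotonicity propositions, whose algebra is omitted, three auxiliary lemmas and a best-response analysis. We know of no different proof.

The aim of this paper is to replace these steps by one formula. If the customers join with probability $\theta_i$ on seeing $i$ others, then the expected benefit from joining on seeing $n$ others is
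\[
h\left(\prod_{i=0}^{n}\frac{\alpha+\theta_i}{\beta+\theta_i}\right),
\]
where the constants $0<\alpha<\beta$ and the linear-fractional function $h$ do not depend on the strategy. The product decreases in $n$ and increases in each of $\theta_0,\ldots,\theta_n$, so only the direction of monotonicity of $h$ is in question. We read it off from two values of $h$, which are averages over the environment at arrival epochs and at clearing epochs. Since the formula holds for all strategies, the restriction in EM to threshold and reverse-threshold strategies is not needed.

The model, the classification and the quantities in which it is stated are due to EM. The numbers $-\alpha,-\beta$ are their roots $z_1,z_2$, and our stationary distribution reduces to their Proposition 4.1 when everybody joins. Writing balance equations level by level in matrix form is standard (see Neuts (1981)). Our contribution is the reduction to the product above and the two-point comparison. No result of EM is used in the proofs.

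The paper is organized as follows. Section 2 fixes the model and the equilibrium condition. Section 3 proves the formula, and Section 4 deduces the equilibria. Section 5 contains some closing comments.

\section{The model}

The environment is a continuous-time Markov chain on $\{1,2\}$ with transition rates $q_{12},q_{21}>0$, generator $Q$ and stationary row vector $\pi=(q_{21},q_{12})/(q_{12}+q_{21})$. In state $e$, customers arrive at rate $\lambda_e>0$ and the server visits at rate $\mu_e>0$, according to independent Poisson processes. Each visit empties the station. We write
\[
\rho_e=\lambda_e/\mu_e,\quad \Lambda=\mathrm{diag}(\lambda_1,\lambda_2),\quad M=\mathrm{diag}(\mu_1,\mu_2),\quad \one=(1,1)^T.
\]

A customer who joins stays until the next visit, pays $C>0$ per unit of time and receives a reward $R$. Balking is worth $0$. Let $s_e$ be the mean time to the next visit from state $e$. A first-step argument gives $(M-Q)s=\one$, so that
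\[
s_1=\frac{\mu_2+q_{12}+q_{21}}{\delta},\quad s_2=\frac{\mu_1+q_{12}+q_{21}}{\delta},
\]
where $\delta=\det(M-Q)=\mu_1\mu_2+\mu_1q_{21}+\mu_2q_{12}>0$. The expected benefits from joining in the two states form the column vector $w=R\one-Cs$, and
\begin{equation}\label{w}
w_1-w_2=C(\mu_1-\mu_2)/\delta.
\end{equation}

A strategy is a sequence $\sigma=(\theta_0,\theta_1,\ldots)$, where $\theta_n\in[0,1]$ is the probability of joining on seeing $n$ customers. Suppose that everybody follows $\sigma$. The queue length and the environment then form a Markov chain. Visits occur at rate at least $\min(\mu_1,\mu_2)$, so the chain reaches $(0,1)$ from every state in bounded mean time. Hence it has a unique stationary distribution, which we write as row vectors $p_n=(p(n,1),p(n,2))$ with $\sum_n p_n=\pi$. We call level $n$ \emph{reachable} if $\theta_i>0$ for all $i<n$; these are the levels with $p_n\neq0$.

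The entries of $a_n=p_n\Lambda$ are the rates of the arrivals that find $n$ customers and environment $1$ or $2$. Thus the expected net benefit from joining at a reachable level $n$ is
\begin{equation}\label{S}
S(n;\sigma)=\frac{a_nw}{a_n\one}.
\end{equation}
A tagged customer who uses $(\theta_0',\theta_1',\ldots)$ against $\sigma$ earns $\sum_n\theta_n'a_nw/(\pi\Lambda\one)$, which is maximized term by term. So $\sigma$ is a best response to itself, that is, a symmetric Nash \emph{equilibrium}, if and only if at every reachable level $n$
\begin{equation}\label{eq}
\theta_n>0\ \Rightarrow\ S(n;\sigma)\geq0,\qquad \theta_n<1\ \Rightarrow\ S(n;\sigma)\leq0.
\end{equation}
Decisions at other levels play no role, and we identify two strategies that agree at their reachable levels. Uniqueness is always meant in this sense.

\begin{defn}
The threshold strategy $\lceil n,\theta\rceil$ joins below level $n$, joins with probability $\theta$ at $n$ and balks above $n$. It is genuinely mixed if $0<\theta<1$. The pure threshold strategies are $\lceil n\rceil=\lceil n,0\rceil$ and $\lceil\infty\rceil=(1,1,\ldots)$. The reverse-threshold strategy $\lfloor n,\theta\rfloor$ balks below level $n$, joins with probability $\theta$ at $n$ and joins above $n$.
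\end{defn}

A reverse-threshold strategy with $n\geq1$ keeps the station empty, and so it is identified with `always balk', as in Subsection 5.2 of EM. The reverse-threshold strategies are therefore $\lfloor0,\theta\rfloor$, $0\le\theta\le1$, ranging from `always balk' to `always join'.

\section{The almost observable case: Preliminaries}

\subsection{Stationary distributions}

The balance equations of all strategies will involve the same matrix, $L=\Lambda^{-1}(M-Q)$.

\begin{lem}\label{split}
The eigenvalues $\alpha,\beta$ of $L$ satisfy $0<\alpha<\beta$. Decompose $\pi M=u+v$, with $uL=\alpha u$ and $vL=\beta v$. Then $u+xv$ has positive entries for every $x\in[0,1]$.
\end{lem}

\begin{proof}
The diagonal entries of $L$ are positive and the other two are negative. The polynomial $\det(tI-L)$ is positive at $t=0$ and equals $-L_{12}L_{21}<0$ at $t=L_{11}$ and $t=L_{22}$. Hence $0<\alpha<L_{ee}<\beta$ for $e=1,2$. So $\beta I-L$ has positive entries, and the same is true of $(\beta-\alpha)u=\pi M(\beta I-L)$. Finally, $u+xv=(1-x)u+x\pi M$.
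\end{proof}

For a strategy $\sigma$ we put
\begin{equation}\label{x}
x_n=r(\theta_0)r(\theta_1)\cdots r(\theta_n),\qquad\mbox{where}\quad r(\theta)=\frac{\alpha+\theta}{\beta+\theta}.
\end{equation}
The function $r$ is continuous and strictly increasing on $[0,1]$, with values in $(0,1)$. In particular, $1>x_0>x_1>\cdots>0$.

\begin{prop}\label{stationary}
Under any strategy,
\begin{equation}\label{a}
a_n=\frac{\theta_0\cdots\theta_{n-1}}{(\alpha+\theta_0)\cdots(\alpha+\theta_n)}\,(u+x_nv),\qquad n\geq0.
\end{equation}
\end{prop}

\begin{proof}
Count a visit to the empty station as a transition from level $0$ to itself. The visits then feed level $0$ at rate $\sum_np_nM=\pi M$, and the balance equations are
\[
p_0(M-Q+\theta_0\Lambda)=\pi M,\qquad p_n(M-Q+\theta_n\Lambda)=\theta_{n-1}p_{n-1}\Lambda,\quad n\geq1.
\]
Equivalently, $a_0(L+\theta_0I)=u+v$ and $a_n(L+\theta_nI)=\theta_{n-1}a_{n-1}$. Right multiplication by $(L+\theta I)^{-1}$ divides $u$ by $\alpha+\theta$ and $v$ by $\beta+\theta$, so \eqref{a} follows by induction.
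\end{proof}

\subsection{Expected net benefit functions}

By Lemma \ref{split}, the function
\[
h(x)=\frac{(u+xv)w}{(u+xv)\one},\qquad 0\le x\le1,
\]
has a positive denominator and is continuous.

\begin{prop}\label{benefit}
For every strategy $\sigma$ and every reachable level $n$,
\begin{equation}\label{key}
S(n;\sigma)=h(x_n).
\end{equation}
The function $h$ is strictly increasing, strictly decreasing or constant, according as $(\mu_1-\mu_2)(\rho_1-\rho_2)$ is negative, positive or zero.
\end{prop}

\begin{proof}
Substituting \eqref{a} in \eqref{S} gives \eqref{key}. A ratio of affine functions with positive denominator is strictly monotone or constant, so it suffices to compare two values of $h$.

Since $u+v=\pi M$, the value $h(1)$ is the average of $w_1,w_2$ with weights proportional to $\pi_e\mu_e$. When everybody balks, $a_0=\pi\Lambda$ and $x_0=r(0)$. So $h(r(0))$ is their average with weights proportional to $\pi_e\lambda_e$. Therefore $h(1)-h(r(0))$ has the sign of $(\mu_1\lambda_2-\mu_2\lambda_1)(w_1-w_2)$. By \eqref{w}, this is the sign of $(\rho_2-\rho_1)(\mu_1-\mu_2)$.
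\end{proof}

If the others join surely below level $n$ and with probability $\theta$ at level $n$, the benefit at level $n$ is
\begin{equation}\label{H}
H(n,\theta)=h\big(r(1)^n\,r(\theta)\big).
\end{equation}
We write $H^U(n)=H(n,1)$ and $H^L(n)=H(n,0)$. Note that $\lim_{n\to\infty}H^U(n)=h(0)$.

\section{The almost observable case: Equilibrium strategies}

Theorems \ref{A}--\ref{C} below contain Theorems 5.1--5.3 of EM, respectively. The two notations are matched in Subsection \ref{dictionary}.

\subsection{Case A: $(\mu_1-\mu_2)(\rho_1-\rho_2)<0$}

With $n$ ranging over the nonnegative integers and $\inf\emptyset=\infty$, let
\begin{align*}
n_U&=\inf\{n:H^U(n)<0\}, & n_U^-&=\inf\{n:H^U(n)\leq0\},\\
n_L&=\inf\{n:H^L(n)\leq0\}, & n_L^+&=\inf\{n:H^L(n)<0\}.
\end{align*}

\begin{thm}\label{A}
Suppose that $(\mu_1-\mu_2)(\rho_1-\rho_2)<0$. Then a pure threshold equilibrium exists, and every equilibrium is a threshold strategy. There are three cases.
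\begin{description}
\item[Case I:] $H^U(0)<0$. The only equilibrium is $\lceil0\rceil$ (always balk).
\item[Case II:] $H^U(0)\geq0$ and $\lim_{n\to\infty}H^U(n)<0$. Here $n_L\leq n_U<\infty$. The equilibria are the pure strategies $\lceil n\rceil$ with $n_L\leq n\leq n_U$ and the genuinely mixed strategies $\lceil n,\theta(n)\rceil$ with $n_L^+\leq n\leq n_U^--1$, where $\theta(n)$ is the unique root of $H(n,\theta)=0$ in $(0,1)$.
\item[Case III:] $\lim_{n\to\infty}H^U(n)\geq0$. The only equilibrium is $\lceil\infty\rceil$ (always join).
\end{description}
\end{thm}

\begin{proof}
Here $h$ is strictly increasing. Thus $S(n;\sigma)$ strictly decreases along the reachable levels of any $\sigma$, while $H(n,\theta)$ strictly decreases in $n$ and strictly increases in $\theta$.

Let $\sigma\neq\lceil\infty\rceil$ be an equilibrium and let $n$ be the first level with $\theta_n<1$. Then $S(n;\sigma)\leq0$. If $n+1$ is reachable, then $S(n+1;\sigma)<0$ and so $\theta_{n+1}=0$. Hence $\sigma=\lceil n,\theta_n\rceil$. For threshold strategies, condition \eqref{eq} reads as follows.
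\begin{itemize}
\item $\lceil\infty\rceil$ is an equilibrium if and only if $H^U(i)\geq0$ for all $i$, that is, $n_U=\infty$.
\item For finite $n$, $\lceil n\rceil$ is an equilibrium if and only if $H^L(n)\leq0$ and $H^U(i)\geq0$ for $i<n$, that is, $n_L\leq n\leq n_U$.
\item For $0<\theta<1$, $\lceil n,\theta\rceil$ is an equilibrium if and only if $H(n,\theta)=0$, since the benefit is then positive below $n$ and negative at $n+1$. Such a root is unique, and by continuity it exists if and only if $H^L(n)<0<H^U(n)$, that is, $n_L^+\leq n<n_U^-$.
\end{itemize}
Since $H^L<H^U$, we have $n_L\leq n_U$. In Case I all four indices are $0$. In Case II, $n_U$ is finite. In Case III, $h(0)\geq0$, so $H$ is everywhere positive and all four indices are infinite.
\end{proof}

\subsection{Case B: $(\mu_1-\mu_2)(\rho_1-\rho_2)>0$}

\begin{thm}\label{B}
Suppose that $(\mu_1-\mu_2)(\rho_1-\rho_2)>0$. Then there is exactly one equilibrium, and it is a reverse-threshold strategy. It is
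\begin{itemize}
\item `always join', if $H^U(0)\geq0$;
\item `always balk', if $H^L(0)\leq0$, and in particular if $\lim_{n\to\infty}H^U(n)\leq0$;
\item $\lfloor0,\theta(0)\rfloor$ otherwise, where $\theta(0)$ is the unique root of $H(0,\theta)=0$ in $(0,1)$.
\end{itemize}
\end{thm}

\begin{proof}
Now $h$ is strictly decreasing, so $S(n;\sigma)$ strictly increases along the reachable levels. Suppose that \eqref{eq} holds at level $0$. If $\theta_0=0$, no other level is reachable. If $\theta_0>0$, then $S(0;\sigma)\geq0$ and the benefit is positive at every later reachable level, so \eqref{eq} holds at these levels if and only if $\theta_1=\theta_2=\cdots=1$.

The equilibria are thus the strategies $\lfloor0,\theta\rfloor$ that satisfy \eqref{eq} at level $0$, where the benefit is $H(0,\theta)$. This means that $\theta=1$ and $H^U(0)\geq0$, or $\theta=0$ and $H^L(0)\leq0$, or $0<\theta<1$ and $H(0,\theta)=0$. As $H(0,\theta)$ is continuous and strictly decreasing in $\theta$, exactly one $\theta$ qualifies. Lastly, $H^L(0)<h(0)=\lim_{n\to\infty}H^U(n)$.
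\end{proof}

\subsection{Case C: $(\mu_1-\mu_2)(\rho_1-\rho_2)=0$}

\begin{thm}\label{C}
Suppose that $\mu_1=\mu_2$ or $\rho_1=\rho_2$. If $H^U(0)<0$, the only equilibrium is `always balk'. If $H^U(0)=0$, every strategy is an equilibrium. If $H^U(0)>0$, the only equilibrium is `always join'.
\end{thm}

\begin{proof}
The function $h$ is constant, so $S(n;\sigma)=H^U(0)$ for every $\sigma$ and every reachable $n$. Apply \eqref{eq}.
\end{proof}

\subsection{Explicit formulas}\label{dictionary}

The proofs are complete without formulas for $\alpha,\beta,u,v$. We record such formulas only to check that our functions are those of EM and to make the equilibria explicit.

EM use the two roots $z_1>z_2$ of $\det(L+zI)=0$, so $z_1=-\alpha$ and $z_2=-\beta$. Their discriminant $\Delta$ satisfies $\sqrt{\Delta}=\lambda_1\lambda_2(z_1-z_2)$. With $e'$ denoting the state other than $e$, they define
\[
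A_e=\frac{(\mu_e\lambda_{e'}z_1+\delta)\pi_e}{\sqrt{\Delta}\,(1-z_1)},\qquad
B_e=-\frac{(\mu_e\lambda_{e'}z_2+\delta)\pi_e}{\sqrt{\Delta}\,(1-z_2)},
\]
\[
F(n,\theta)=\sum_{i=n}^\infty(1-\theta)^{i-n}\sum_{e=1}^2\lambda_ew_e\left[\frac{A_e}{(1-z_1)^i}+\frac{B_e}{(1-z_2)^i}\right],
\]
and $G(n,\theta)$ by the same expression with $w_e$ replaced by $1$. On our side, $u+v=\pi M$, and \eqref{a} for `always balk' gives $u/\alpha+v/\beta=\pi\Lambda$. Solving these equations and using $\delta=\lambda_1\lambda_2\alpha\beta$, we get
\[
u_e=\frac{\pi_e\alpha(\beta\lambda_e-\mu_e)}{\beta-\alpha}=(1+\alpha)\lambda_eA_e,\qquad
v_e=\frac{\pi_e\beta(\mu_e-\alpha\lambda_e)}{\beta-\alpha}=(1+\beta)\lambda_eB_e.
\]
Summing the two geometric series yields
\[
F(n,\theta)=\frac{(u+r(1)^nr(\theta)v)\,w}{(1+\alpha)^n(\alpha+\theta)},
\]
and likewise for $G$, with $\one$ in place of $w$. Hence $G>0$ and $F/G=H$. So $H^U$, $H^L$, the four indices and the roots $\theta(n)$ agree with those of EM, who define them through $F$ and $G$. Their Theorem 5.2 also uses $m_U^-=\inf\{n:F(n,1)\geq0\}$ and $m_L^+=\inf\{n:F(n,0)>0\}$, through the tests $m_U^-=0$ and $m_L^+\geq1$. These are the conditions $H^U(0)\geq0$ and $H^L(0)\leq0$ of Theorem \ref{B}.

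The search loops in the algorithm of EM can now be replaced by two logarithms.

\begin{cor}\label{closed}
In Case II of Theorem \ref{A}, let
\[
x^*=-\frac{uw}{vw},\qquad t=\frac{\ln x^*}{\ln r(1)},\qquad d=\frac{\ln r(0)}{\ln r(1)}.
\]
The pure equilibrium thresholds are the integers $n\geq0$ with $t-d\leq n\leq t$. The genuinely mixed equilibria occur at the integers $n\geq0$ with $t-d<n<t-1$, and
\[
\theta(n)=\frac{\beta x^*-\alpha\,r(1)^n}{r(1)^n-x^*}.
\]
With $n=0$, the last formula also gives $\theta(0)$ in the third case of Theorem \ref{B}.
\end{cor}

\begin{proof}
Since $h(0)<0\leq h(r(1))$, the unique zero $x^*$ of $h$ lies in $(0,r(1)]$. So $t\geq1$, and $h(r(1)^y)$ has the sign of $t-y$ for $y\ge0$. Thus $H^U(n)$ has the sign of $t-n-1$, and $H^L(n)$ that of $t-n-d$. This gives the two ranges. In both theorems, $\theta(n)$ solves $r(1)^nr(\theta)=x^*$.
\end{proof}

For example, take $\lambda_1=\lambda_2=\mu_1=1$, $\mu_2=4$ and $q_{12}=q_{21}=2$. Then $\alpha=2$, $\beta=7$ and $h(x)=R-C(9+x)/(18+7x)$. For $R/C=73/151$ we get $x^*=1/8$, and the equilibria are $\lceil1\rceil$, $\lceil1,\frac12\rceil$ and $\lceil2\rceil$.

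\section{Summary and conclusions}

In the almost observable case, the observed queue length and the strategy of the other customers affect an arriving customer only through the number $x_n$. A longer queue lowers this number, and a greater willingness of the others to join raises it. In Case A the benefit increases with $x_n$. This explains both the threshold form of the equilibria and the Follow-The-Crowd behavior noted by EM. In Case B the benefit decreases with $x_n$, which explains the reverse thresholds, the Avoid-The-Crowd behavior and the uniqueness of the equilibrium.

The vector recursion for $a_n$ in the proof of Proposition \ref{stationary} holds for any finite irreducible environment. Its reduction to a single number uses the fact that there are two states, and we make no claim about the equilibria for larger environments.

\section{Bibliography}

\begin{enumerate}
\item Avrachenkov, K. and Yechiali, U. (2026) Equilibrium joining strategies for queues in two-phase random environment. arXiv:2609.32345.

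\item Debo, L. and Veeraraghavan, S. (2014) Equilibrium in queues under unknown service times and service value. \textit{Operations Research} \textbf{62}, 38-57.

\item Economou, A. and Manou, A. (2013) Equilibrium balking strategies for a clearing queueing system in alternating environment. \textit{Annals of Operations Research} \textbf{208}, 489-514. arXiv:1112.5555.

\item Edelson, N.M. and Hildebrand, D.K. (1975) Congestion tolls for Poisson queuing processes. \textit{Econometrica} \textbf{43}, 81-92.

\item Hassin, R. and Haviv, M. (2003) \textit{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems.} Kluwer Academic Publishers, Boston.

\item Kerner, Y. (2011) Equilibrium joining probabilities for an M/G/1 queue. \textit{Games and Economic Behavior} \textbf{71}, 521-526.

\item Manou, A., Economou, A. and Karaesmen, F. (2014) Strategic customers in a transportation station: When is it optimal to wait? \textit{Operations Research} \textbf{62}, 910-925.

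\item Naor, P. (1969) The regulation of queue size by levying tolls. \textit{Econometrica} \textbf{37}, 15-24.

\item Neuts, M.F. (1981) \textit{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach.} Johns Hopkins University Press, Baltimore.

\item Stidham, S.Jr. (1974) Stochastic clearing systems. \textit{Stochastic Processes and their Applications} \textbf{2}, 85-113.
\end{enumerate}

\end{document}
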